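# The Kolmogorov–Arnold Theorem up to Homotopy: Lifted Features and the Hopf Fibrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many lifted features a Kolmogorov–Arnold Network (KAN) needs in order to carry the topology of a map between spheres. We prove that every map $S^{n-1}\to S^{m-1}$ is homotopic to a normalized KAN with $h$ hidden nodes and $b$ lifted features whenever $h+2b\ge 2n+1-3m$. For the complex, quaternionic and octonionic Hopf fibrations and all their suspensions, this inequality is also necessary, at every depth and for every feature library. A zero-depth KAN therefore needs exactly $0$, $1$ and $3$ lifted features for these three fibrations. In particular, every element of $\pi_3(S^2)$ is represented by a sum of four polynomial curves, one for each coordinate. The count is also optimal to within an additive constant in infinitely many stable stems.

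## Introduction

The KANDy architecture of Slote, Fish and Bollt [1] is a KAN [2] without hidden layers. Each output is a sum of univariate functions of the state variables and of some additional *lifted features*. One test case in [1] is the Hopf fibration $S^3\to S^2$. A model with five quadratic features recovers it and a small deep KAN does not, and the authors credit the lift with the recovery of topological structure.

That experiment leaves open whether the topology requires a lift at all. A sum of univariate functions cannot approximate the Hopf map (Proposition 8). But the linking of the fibers is a homotopy invariant, and a map with a large approximation error can still have the correct one. We therefore ask:

*Which homotopy classes of maps between spheres can a zero-depth KAN carry, and how many lifted features does it need?*

### Recent Work

Kolmogorov's theorem represents every continuous function on the $n$-cube with $2n+1$ inner sums [3, 4]. Ostrand extended it to compact metric spaces [5], and Sternfeld proved that, for $n\ge2$, a fixed family of fewer inner functions cannot suffice [6]. These results concern the values of a function. Higher-order KANDy [7] also supplies interactions between variables through a feature library. Beshkov [8] bounds the size of networks that express spaces of prescribed topology. We know of no earlier work on the homotopy classes carried by a KAN of given size.

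Two older subjects are closer to our question. The first is the representation of homotopy classes by special formulas. Baum [9] represented every stable class, after enough suspensions, by a nowhere vanishing quadratic map.

The second is link homotopy. Two maps $S^p\to\mathbb R^M$ and $S^q\to\mathbb R^M$ with disjoint images have a nowhere vanishing difference, whose stable class is the $\alpha$-invariant [10]. It can be nonzero for two 2-spheres in $\mathbb R^4$ [11]. Habegger and Kaiser [12] showed that, in codimension at least three, it takes every value when $2(p+q)\le 3M-4$. With $n=p+q$ and $M=m+1$, this is the range $2n<3m$. A link map separates the variables into two blocks. We separate all $n$ variables in the same range, and we determine a cost for going beyond it.

### Our Contribution

We prove (i) that $h+2b\ge 2n+1-3m$ suffices for every homotopy class, (ii) a lower bound on $h+2b$ in terms of how far the stable class desuspends, and (iii) that the two bounds agree for the Hopf fibrations and their suspensions.

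The construction borrows staircase functions, rational independence and majority counting from proofs of Kolmogorov's theorem [3, 4], and applies them on zero sets. The lower bound extends to lifted networks the classical fact that the $\alpha$-invariant is a suspension when one component is embedded [10, 13]. Trading auxiliary variables for suspensions is in the spirit of [9].

## Mathematical Background

### Kolmogorov–Arnold Representation Theorem

A map on $\mathbb R^d$ is *additive* if it has the form $\sum_{i=1}^d a_i(z_i)$, where the *edge functions* $a_i$ are continuous on $\mathbb R$. They may be vector valued. Kolmogorov's theorem writes any continuous function on $[0,1]^n$ as an additive function of $2n+1$ scalar additive functions.

### Suspension and the Hopf Fibrations

Let $f:S^{n-1}\to S^{m-1}$, put $k=n-m\ge1$, and let $E$ denote suspension. The map $f$ determines a class in the stable stem $\pi_k^s$. Let $o(f)$ be the least $r\ge1$ such that this class comes from $\pi_{r+k}(S^r)$. Freudenthal's theorem gives $o(f)\le k+1$.

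The complex, quaternionic and octonionic Hopf fibrations are the maps
$$H_k:S^{2k+1}\to S^{k+1},\qquad H_k(z_1,z_2)=\big(2z_1\bar z_2,\ |z_1|^2-|z_2|^2\big),\qquad k=1,3,7.$$
They have Hopf invariant $\pm1$, so the Steenrod square $Sq^{k+1}$ is nonzero on the bottom class of the mapping cone. This property depends only on the stable class. Since $Sq^{k+1}$ vanishes on cohomology classes of degree at most $k$,
$$o(E^jH_k)=k+1\qquad\text{for all } j\ge0. \tag{1}$$
See [14] for these facts and the other standard algebraic topology used below.

## Methods

### Architecture and Lifted Features

A *KAN with $b$ lifted features and $h$ hidden nodes* is a map $F:\mathbb R^n\to\mathbb R^m$ computed by
$$y_j=B_j\big(x,\theta(x),y_1,\dots,y_{j-1}\big)\quad(1\le j\le h),\qquad F(x)=A\big(x,\theta(x),y\big). \tag{2}$$
Here $A$ and the scalar functions $B_j$ are additive, and the lift $\theta:\mathbb R^n\to\mathbb R^b$ is any continuous map. This allows every depth and all skip connections. The state variables are not counted among the $b$ features. The case $h=0$ is the KANDy architecture.

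The network is *shallow* if each $B_j$ depends only on $x$, so that
$$F(x)=\sum_{i=1}^n\psi_i(x_i)+\sum_{j=1}^h\Psi_j\Big(\sum_{i=1}^n\phi_{j,i}(x_i)\Big)+\sum_{l=1}^b\chi_l\big(\theta_l(x)\big).$$

For a compact set $X\subset\mathbb R^n$, we say that $F$ *represents* a continuous map $f:X\to S^{m-1}$ if $F$ has no zero on $X$ and $F/|F|$ is homotopic to $f$ on $X$. The sphere $S^{n-1}$ is always the round unit sphere.

### Replacing One Output at a Time

Suppose that $(F_1,\dots,F_m)$ has no zero. We may replace one component by any function that has the same sign on the common zero set of the others. Linear interpolation shows that the homotopy class is unchanged. It is therefore enough to fit signs on a zero set, $m$ times in succession.

We fit the signs by a vote. Each equation defining the zero set receives a grid and an additive function, called its *ballot*. An additive equation casts $3$ votes for the correct sign. An equation that may be perturbed arbitrarily casts $4$. Either kind loses at most $2$ votes for each coordinate that is off its grid.

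After a staircase reparametrization, each coordinate is off the grid for at most one equation. The equations are the sphere, the other $m-1$ outputs, the $h$ hidden nodes and the $b$ features. There are $n+h+b$ coordinates. The margin of the vote is therefore at least
$$3+3(m-1)+3h+4b-2(n+h+b)=3m-2n+h+2b.$$
Lemmas 1–3 make this precise.

## Results

Formal statements and proofs are collected in the appendix.

### Maps Between Spheres

Theorem 4 shows that every map $S^{n-1}\to S^{m-1}$ is represented by a shallow KAN with polynomial edge functions as soon as
$$h+2b\ \ge\ 2n+1-3m. \tag{3}$$
If $2n<3m$, no hidden node and no lifted feature is needed. For example, every element of $\pi_k^s$ is represented on $S^{3k}$ by a sum of $3k+1$ polynomial curves in $\mathbb R^{2k+1}$. If the right side of (3) is increased by $3$, the sphere may be replaced by any compact subset of $\mathbb R^n$, such as an attractor.

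In the other direction, Theorem 5 shows that for $n>m\ge3$ every KAN representing $f$ satisfies
$$h+2b\ \ge\ 2\,o(f)-1-m. \tag{4}$$

### Hopf Fibrations

By (1), the bounds (3) and (4) coincide for the Hopf fibrations and their suspensions (Corollary 6). This gives the exact counts in Table 1.

| Fibration | Fewest lifted features when $h=0$ | Fewest hidden nodes when $b=0$ | First suspension needing neither |
|---|---|---|---|
| $S^3\to S^2$ | 0 | 0 | $S^3\to S^2$ |
| $S^7\to S^4$ | 1 | 2 | $S^9\to S^6$ |
| $S^{15}\to S^8$ | 3 | 6 | $S^{21}\to S^{14}$ |

*Table 1. The exact cost of the homotopy class of each Hopf fibration.*

Corollary 7 shows that (3) is within $6$ of optimal in every stem $k=2^j\ge8$, for all $m\ge k+2$. Hence the ratio $3/2$ in the condition $2n<3m$ cannot be improved, even asymptotically.

## Discussion

For the fibration $S^3\to S^2$ studied in [1], a zero-depth model needs a lift for accuracy, but it can carry every Hopf invariant without one. For the two higher fibrations, topology alone forces a lift. In those cases an arbitrary multivariate feature is worth exactly two hidden nodes.

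Theorem 4 is an existence statement. Its edge functions and features depend on the target and may oscillate rapidly, and we make no claim that training finds them. The count is also not optimal for every individual class: a constant map needs nothing, and $m$ features always suffice. One small case that our bounds leave undecided is whether the nonzero element of $\pi_4(S^2)$ has an additive representative.

## Appendix: Proofs

For Lemmas 1–3, fix $R>0$, $\delta\in(0,1)$ and disjoint compact sets $K_+,K_-\subset\mathbb R^n$. A *grid* is a finite subset of $\mathbb R$ with minimum below $-R$, maximum above $R$, and consecutive points less than $\delta$ apart. For $d\ge n$, let $\pi:\mathbb R^d\to\mathbb R^n$ be the projection to the first $n$ coordinates.

A *ballot of strength $s$* for a closed set $Z\subset\mathbb R^d$ consists of grids $\Lambda_1,\dots,\Lambda_d$ and an additive function $V:\mathbb R^d\to\mathbb R$ such that
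$$\pm V(w)\ \ge\ s-2\operatorname{off}(w)\qquad\text{whenever } w\in Z\cap[-R-1,R+1]^d \text{ and } \pi w\in K_\pm .$$
Here $\operatorname{off}(w)$ is the number of indices $i$ with $w_i\notin\Lambda_i$.

**Lemma 1.** *Let $G(w)=\sum_{i=1}^d g_i(w_i)$, where each $g_i$ is a nonconstant polynomial. Then the zero set of $G$ has a ballot of strength $3$.*

*Proof.* Each $g_i$ takes uncountably many values on every interval. We can therefore choose the grids, one point at a time, so that the numbers $g_i(a)$, indexed by the pairs $(i,a)$ with $a\in\Lambda_i$, are linearly independent over $\mathbb Q$.

Call a zero $w$ of $G$ an *$i$-crossing* if $w_j\in\Lambda_j$ for all $j\ne i$. There are finitely many $i$-crossings. Let $M_i$ be the set of their $i$-th coordinates. An $i$-crossing satisfies
$$g_i(w_i)=-\sum_{j\ne i}g_j(w_j), \tag{5}$$
so by independence it is determined by $w_i$. Give $w_i\in M_i$ the label $+1$ if $\pi w\in K_+$, and the label $-1$ otherwise.

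Let $\ell$ be the $\mathbb Q$-linear functional on the span of the numbers $g_i(a)$ that sends each of them to $1$. By (5), $\ell(g_i(\mu))=1-d$ for $\mu\in M_i$. In particular $M_i\cap\Lambda_i=\emptyset$. If $w\in\prod_i(\Lambda_i\cup M_i)$ and $\operatorname{off}(w)=t$, then
$$\ell(G(w))=(d-t)+t(1-d)=d(1-t).$$
Thus $G(w)\neq0$ unless $t=1$.

Since there are finitely many such points, we can choose open sets $U_i\supset M_i$, disjoint from $\Lambda_i$, so that $G$ has no zero in $\prod_i(\Lambda_i\cup U_i)$ with $\operatorname{off}(w)\ge2$. Let $v_i:\mathbb R\to[-1,1]$ be continuous, zero outside $U_i$, and equal to the label on $M_i$. Put $V(w)=\sum_i v_i(w_i)$.

Let $w$ be a zero of $G$ with $\pi w\in K_\pm$, and let $t=\operatorname{off}(w)$. We have seen that $t\ge1$. If $t=1$, then $w$ is a crossing and $\pm V(w)=1=3-2t$. If $t\ge2$, some off-grid coordinate $w_i$ lies outside $U_i$. At most $t-1$ terms of $V(w)$ are then nonzero, so $\pm V(w)\ge1-t\ge3-2t$. $\square$

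**Lemma 2.** *Let $\theta:\mathbb R^n\to\mathbb R$ be continuous and let $D=[-R-1,R+1]^n$. There is a continuous $\theta':\mathbb R^n\to\mathbb R$ with $|\theta'-\theta|\le\delta$ on $D$ whose graph in $\mathbb R^{n+1}$ and whose zero set in $\mathbb R^n$ both have ballots of strength $4$.*

*Proof.* Choose $\rho>0$ so that $\operatorname{dist}(K_+,K_-)>3\rho$, and so that $|\theta(x)-\theta(x')|\le\delta/2$ whenever $x\in D$ and $|x-x'|\le2\rho$. Cover $D$ by closed axis-parallel boxes $Q_1,\dots,Q_L$ of diameter less than $\rho$. After enlarging them slightly, we may assume that for each $i$ the $2L$ endpoints of their $i$-th sides are distinct. Choose distinct nonzero numbers $c_l$, with $c_l$ within $\delta/2$ of a value of $\theta$ on $Q_l$. Put $\sigma_l=1$ if $\operatorname{dist}(Q_l,K_+)\le\rho$, and $\sigma_l=-1$ otherwise.

The *marks* of $Q_l$ are the two endpoints of its $i$-th side on axis $i\le n$, and the number $c_l$ on axis $n+1$. Choose grids that avoid the marks, with $0\in\Lambda_{n+1}$. Choose continuous functions $v_i:\mathbb R\to[-2,2]$ that vanish on $\Lambda_i$ and equal $2\sigma_l$ within distance $\rho'$ of each mark of $Q_l$ on axis $i$. This is possible for some $\rho'\in(0,\rho)$. Put $V(w)=\sum_{i=1}^{n+1}v_i(w_i)$.

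Take $\eta>0$ with $\eta(\max_l c_l-\min_l c_l)<\rho'$, and define
$$\theta'(x)=\max_l\big(c_l-\operatorname{dist}(x,Q_l)/\eta\big).$$
Let $x\in D$, let $l$ attain the maximum, and let $Q_{l'}$ contain $x$. Then $c_{l'}\le\theta'(x)\le c_l$ and $\operatorname{dist}(x,Q_l)<\rho'$. Both $c_l$ and $c_{l'}$ are within $\delta$ of $\theta(x)$, so $|\theta'(x)-\theta(x)|\le\delta$.

Suppose also that $x\in K_\pm$, and put $w=(x,\theta'(x))$. The choice of $\rho$ gives $\sigma_l=\pm1$. If $x\in Q_l$, then $w_{n+1}=c_l$. Otherwise some $x_i$ is within $\rho'$ of an endpoint of the $i$-th side of $Q_l$. In both cases one off-grid coordinate contributes $2\sigma_l$ to $V(w)$. Hence
$$\pm V(w)\ge2-2(\operatorname{off}(w)-1)=4-2\operatorname{off}(w).$$
This is the ballot for the graph. Since $0\in\Lambda_{n+1}$, dropping the last coordinate gives the ballot for the zero set. $\square$

**Lemma 3.** *For $q=1,\dots,c$, let $\{1,\dots,n\}\subset I_q\subset\{1,\dots,N\}$, and let $Z_q\subset\mathbb R^{I_q}$ be a closed set with a ballot of strength $s_q$. Suppose that $\sum_q s_q>2N$. Then there are an additive function $V:\mathbb R^N\to\mathbb R$ and increasing homeomorphisms $\tau_{q,i}$ of $\mathbb R$, each within $\delta$ of the identity, with the following property. Write $\tau_q(z)=(\tau_{q,i}(z_i))_{i\in I_q}$. If $z\in[-R,R]^N$, $\pi z\in K_\pm$ and $\tau_q(z)\in Z_q$ for all $q$, then $\pm V(z)>0$.*

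*Proof.* Let $\Lambda_{q,i}$ and $V_q$ be the grids and functions of the ballots. Fix $i$. For each $q$ with $i\in I_q$ and each pair of consecutive points $a<a'$ of $\Lambda_{q,i}$, choose a short closed interval $J\subset(a,a')$. Choose all these intervals pairwise disjoint. On $[a,a']$, let $T_{q,i}$ equal $a$ to the left of $J$, equal $a'$ to the right of $J$, and be affine on $J$. Extend it by the identity beyond the ends of the grid.

Each $T_{q,i}$ is continuous, nondecreasing and within $\delta$ of the identity. For each $t\in[-R,R]$, at most one $q$ has $T_{q,i}(t)\notin\Lambda_{q,i}$. Therefore
$$\sum_q\operatorname{off}(T_q(z))\le N\qquad\text{for } z\in[-R,R]^N,$$
where the $q$-th term refers to the grids of the $q$-th ballot.

The function $V=\sum_qV_q\circ T_q$ is additive. If $z\in[-R,R]^N$, $\pi z\in K_\pm$ and $T_q(z)\in Z_q$ for all $q$, then $\pm V(z)\ge\sum_q s_q-2N>0$.

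Consider the compact set of $z\in[-R,R]^N$ for which either $\pi z\in K_+$ and $V(z)\le0$, or $\pi z\in K_-$ and $V(z)\ge0$. On this set $\max_q\operatorname{dist}(T_q(z),Z_q)$ is positive, hence bounded away from zero. Keeping $V$ fixed, we may therefore take $\tau_{q,i}=(1-\varepsilon)T_{q,i}+\varepsilon\,\mathrm{id}$ for small $\varepsilon>0$. $\square$

**Theorem 4.** *Let $n,m\ge1$ and $h,b\ge0$. If $h+2b\ge2n+1-3m$, then every continuous $f:S^{n-1}\to S^{m-1}$ is represented by a shallow KAN with $b$ lifted features and $h$ hidden nodes. If $h+2b\ge2n+4-3m$, the same holds for every continuous $f:X\to S^{m-1}$ on any compact $X\subset\mathbb R^n$. All edge functions and features may be taken to be polynomials.*

*Proof.* First let $X=S^{n-1}$, and put $N=n+h+b$. We prove the following statement by induction on $j=0,\dots,m$.

> There are a continuous map $\Theta:\mathbb R^n\to\mathbb R^{h+b}$ whose first $h$ components are additive, and a map $F:X\to\mathbb R^m\setminus\{0\}$ homotopic to $f$, such that $F_l(x)=A_l(x,\Theta(x))$ with $A_l$ additive for all $l\le j$.

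For $j=0$, take $\Theta=0$ and $F=f$. Assume the statement for some $j<m$.

*Preparation.* Small uniform changes of $F$ preserve its homotopy class. By the Weierstrass theorem we may therefore assume that all edge functions of $\Theta_1,\dots,\Theta_h$ and $A_1,\dots,A_j$ are nonconstant polynomials. Extend $F_{j+2},\dots,F_m$ continuously to $\mathbb R^n$.

Choose $\kappa>0$ with $\|F\|_\infty\ge2\kappa$ at every point of $X$. Let $K_\pm\subset\mathbb R^n$ be disjoint compact neighborhoods of
$$L_\pm=\{x\in X:\ \pm F_{j+1}(x)\ge2\kappa\}.$$
Put $R=3+\max_{[-3,3]^n}\|\Theta\|_\infty$. None of these choices depends on $\delta$, which will be small.

*The vote.* Write $z=(x,y)\in\mathbb R^n\times\mathbb R^{h+b}$. Put $\Theta_l'=\Theta_l$ for $l\le h$. Let $\Theta'_l$ for $l>h$, and $F'_l$ for $l>j+1$, be the approximations given by Lemma 2. By Lemmas 1 and 2, the following sets have ballots:

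- the sphere $\sum_i(x_i^2-1/n)=0$, in the variables $x$, with strength $3$;
- the graph $y_l=\Theta'_l(x)$, in the variables $(x,y_l)$, with strength $3$ for $l\le h$ and $4$ for $l>h$;
- the zero set of $A_l$ for $l\le j$, in all the variables, with strength $3$;
- the zero set of $F'_l$ for $l>j+1$, in the variables $x$, with strength $4$.

The total strength is at least $3m+3h+4b$, which exceeds $2N$ by hypothesis. Lemma 3 gives an additive function $V$ and a coordinatewise homeomorphism for each set. Denote these by $\alpha$ for the sphere, by $(\beta_l,\gamma_l)$ for the $l$-th graph, and by $\tau_l$ for the $l$-th output.

*The new network.* For $u\in\mathbb R^n$ define
$$x(u)=\alpha^{-1}(u),\qquad \hat\Theta_l(u)=\Theta'_l\big(\beta_l(x(u))\big),\qquad y_l(u)=\gamma_l^{-1}\big(\hat\Theta_l(u)\big).$$
Put $z(u)=(x(u),y(u))$ and
$$\hat F_l(u)=\begin{cases}A_l\big(\tau_l(z(u))\big),& l\le j,\\ V(z(u)),& l=j+1,\\ F'_l\big(\tau_l(x(u))\big),& l>j+1.\end{cases}$$
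The functions $\hat\Theta_1,\dots,\hat\Theta_h$ are additive. Each coordinate of $z(u)$ is a continuous function of a single coordinate of $(u,\hat\Theta(u))$. Hence $\hat F_1,\dots,\hat F_{j+1}$ are additive functions of $(u,\hat\Theta(u))$.

*The homotopy.* For $u\in X$ we have $z(u)\in[-R,R]^N$. As $\delta\to0$, we have $z(u)\to(u,\Theta(u))$, and $\hat F_l\to F_l$ for $l\ne j+1$, uniformly on $X$. Fix $\delta$ so small that $|\hat F_l-F_l|\le\kappa$ on $X$ for $l\ne j+1$, and $x(u)\in K_\pm$ for $u\in L_\pm$.

First deform $F_l$ linearly to $\hat F_l$ for all $l\ne j+1$. No zero appears, because $\|F\|_\infty\ge2\kappa$.

Now let $u\in X$ satisfy $\hat F_l(u)=0$ for all $l\ne j+1$. Then $|F_l(u)|\le\kappa$ for those $l$, so $u$ lies in one of the sets $L_\pm$, and $x(u)\in K_\pm$. By construction, the image of $z(u)$ under each homeomorphism lies in the corresponding set of the list. Lemma 3 gives $\pm\hat F_{j+1}(u)>0$. Thus $F_{j+1}$ and $\hat F_{j+1}$ have the same sign at every such $u$, and deforming one linearly to the other creates no zero. This completes the induction.

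For $j=m$ we have a shallow KAN. A final application of the Weierstrass theorem makes its edge functions and features polynomial.

For a general compact $X$, rescale so that $X\subset[-1,1]^n$, omit the sphere from the list, and take $\alpha=\mathrm{id}$. The total strength falls by $3$, and the rest of the proof is unchanged. $\square$

**Theorem 5.** *Let $n>m\ge3$. If $f:S^{n-1}\to S^{m-1}$ is represented by a KAN of the form (2), then*
$$o(f)\le\Big\lceil\frac{m+h}{2}\Big\rceil+b.$$
*Equivalently, $h+2b\ge2\,o(f)-1-m$.*

*Proof.* Signs of homotopy classes do not affect $o(f)$, so we ignore them.

*Step 1: hidden nodes become suspensions.* Suppress $\theta(x)$ from the notation and write the network as $y=B(x,y)$, $F=A(x,y)$. Since $B$ is strictly triangular in $y$, the equation $y-tB(x,y)=w$ has a unique solution $Y_t(x,w)$, continuous in $(t,x,w)$. Thus $F(x)=A(x,Y_1(x,0))$. The map
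$$\tilde F(x,y)=\big(A(x,y),\ y-B(x,y)\big)$$
is a KAN with $n+h$ inputs, $m+h$ outputs, $b$ features and no hidden node. Let $t$ run from $1$ to $0$ in each of the homotopies
$$\Big(A\big(x,Y_1(x,\,t(y-B(x,y)))\big),\ y-B(x,y)\Big),\qquad \big(F(x),\ y-tB(x,y)\big).$$
Together they deform $\tilde F$ to $(F(x),y)$.

Every zero that occurs satisfies $F(x)=0$ and $y=Y_s(x,0)$ for some $s\in[0,1]$. Those with $|x|\le1$ lie in a compact subset of $\{|x|<1\}$. They therefore miss the ellipsoid $|x|^2+\varepsilon^2|y|^2=1$ for small $\varepsilon$. On this ellipsoid $(F(x),y)$ represents $E^hf$. Rescaling $y$ makes the ellipsoid round and preserves the form of $\tilde F$. Since $o(E^hf)=o(f)$, we may assume from now on that $h=0$.

*Step 2: one block of variables is embedded.* Put $q=\lfloor m/2\rfloor-b$ and $r=m-q=\lceil m/2\rceil+b\ge2$. We must show that $o(f)\le r$. This is clear if $q\le0$, so let $q\ge1$ and $p=n-q$. Split $x=(u,v)\in\mathbb R^p\times\mathbb R^q$. By additivity,
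$$F(u,v)=P(u)-Q\big(v,\theta(u,v)\big)$$
for continuous maps $P:\mathbb R^p\to\mathbb R^m$ and $Q:\mathbb R^{q+b}\to\mathbb R^m$. After cutting off and approximating, we may assume that $P$ and $Q$ are bounded and that $\theta$ is smooth with compact support. Let $T=\max|\theta|$ and define maps to $\mathbb R^{m+1}$ by
$$\Pi(u)=\big(P(u),\,|u|^2\big),\qquad \Sigma(v,t)=\big(Q(v,t),\ 1-|v|^2-\max(0,|t|-T)\big).$$
Then
$$G(x):=\Pi(u)-\Sigma\big(v,\theta(u,v)\big)=\big(F(x),\,|x|^2-1\big)$$
is bounded away from zero on $\mathbb R^n$.

Let $e$ be the last basis vector of $\mathbb R^{m+1}$. Any nowhere vanishing map $\mathbb R^n\to\mathbb R^{m+1}$ at bounded distance from $|x|^2e$ gives, after normalization, a map $S^n=\mathbb R^n\cup\{\infty\}\to S^m$ sending $\infty$ to $e$. Its class is unchanged by nowhere vanishing homotopies along which that distance stays uniformly bounded. The map given by $G$ preserves the two hemispheres and restricts to $F/|F|$ on the equator. Its class is therefore $Ef$.

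The map $\Sigma$ is proper, and $m+1\ge2(q+b)+1$. By Whitney's theorem [15, Chapter 2], it can be approximated uniformly by smooth proper embeddings. Replace $\Sigma$ by such an embedding, close enough that $G=\Pi(u)-\Sigma(v,\theta(u,v))$ remains nowhere zero and keeps its class.

*Step 3: the features are removed.* Let $\zeta$ be a smooth compactly supported function on $\mathbb R^b$ equal to $1$ for $|t|\le T$. On the closed submanifold $\mathbb R^p\times\operatorname{im}\Sigma$ of $\mathbb R^p\times\mathbb R^{m+1}$, define
$$\xi_u\big(\Sigma(v,t)\big)=\zeta(t)\,\partial_t\Sigma(v,t)\,\theta(u,v).$$
This has compact support, so it extends to a smooth compactly supported map $\xi:\mathbb R^p\times\mathbb R^{m+1}\to\mathbb R^{m+1}$. Let $\varphi_u^s$ be the flow of $\xi_u$. The curves $s\mapsto\Sigma(v,s\theta(u,v))$, $0\le s\le1$, are integral curves of $\xi_u$. Put
$$G_s(u,v)=\varphi_u^{-s}\big(\Pi(u)\big)-\varphi_u^{-s}\big(\Sigma(v,\theta(u,v))\big),\qquad0\le s\le1.$$
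This never vanishes, because $\varphi_u^{-s}$ is injective. It stays at bounded distance from $G$, because $\xi$ is bounded. Hence $Ef$ is the class of
$$G_1(u,v)=\Pi_1(u)-\Sigma_0(v),\qquad \Pi_1(u)=\varphi_u^{-1}(\Pi(u)),\quad \Sigma_0(v)=\Sigma(v,0).$$

*Step 4: desuspension.* Let $C=\mathbb R^{m+1}\setminus\Sigma_0(\mathbb R^q)$. The removed set is a closed submanifold of codimension $r+1\ge3$, so $C$ is simply connected. Its closure in $S^{m+1}$ is homeomorphic to $S^q$, so by Alexander duality $C$ has the homology of $S^r$. The theorems of Hurewicz and Whitehead give $C\simeq S^r$.

Let $\Omega^qS^m$ be the space of maps $\mathbb R^q\cup\{\infty\}\to S^m$ sending $\infty$ to $e$. Define a continuous map $\lambda:C\to\Omega^qS^m$ by
$$\lambda(c)(v)=\frac{c-\Sigma_0(v)}{|c-\Sigma_0(v)|}.$$
The adjoint $\Gamma:S^p\to\Omega^qS^m$ of $G_1/|G_1|$ equals $\lambda\circ\Pi_1$ on $\mathbb R^p$.

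The last coordinate of $\Sigma_0$ is bounded above by some number $a$, so the half-space $W=\{c:c_{m+1}>a\}$ lies in $C$. For some $\rho$, we have $\Pi_1(u)\in W$ whenever $|u|\ge\rho$. Since $W$ is convex, there is a map $g:S^p\to C$ that agrees with $\Pi_1$ for $|u|\le\rho$ and takes values in $W$ elsewhere. The maps $\Gamma$ and $\lambda\circ g$ agree for $|u|\le\rho$. At all other points, their values are maps into the open upper hemisphere. Normalized linear interpolation therefore gives $\Gamma\simeq\lambda\circ g$. Base points do not matter here, because $\Omega^qS^m$ is simply connected.

So $\Gamma$ factors, up to homotopy, through $S^r$. The group $\pi_r(\Omega^qS^m)=\pi_m(S^m)$ is generated by the adjoint $\iota:S^r\to\Omega^qS^m$ of the identity. Every map $S^r\to\Omega^qS^m$ is thus homotopic to a self-map of $S^r$ followed by $\iota$. It follows that $\Gamma\simeq\iota\circ\beta$ for some $\beta:S^p\to S^r$. This says that $Ef\simeq E^q\beta$, and so $o(f)\le r$. $\square$

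**Corollary 6.** *Let $k\in\{1,3,7\}$ and $j\ge0$. The map $E^jH_k$ is represented by a KAN with $b$ lifted features and $h$ hidden nodes if and only if $h+2b\ge k-1-j$.*

*Proof.* Here $n=2k+2+j$ and $m=k+2+j$, so $2n+1-3m=k-1-j$. By (1), $2\,o(E^jH_k)-1-m$ has the same value. Apply Theorems 4 and 5. $\square$

**Corollary 7.** *Let $k=2^j$ with $j\ge3$, let $m\ge k+2$, and put $n=m+k$. There is a map $f:S^{n-1}\to S^{m-1}$ such that every KAN representing it has $h+2b\ge2n-5-3m$.*

*Proof.* Mahowald [16] constructed a class $\eta_j\in\pi_k^s$ detected by $h_1h_j$ in the mod 2 Adams spectral sequence. By Freudenthal's theorem, it is the stable class of some $f:S^{n-1}\to S^{m-1}$. By Theorem 5 it suffices to have $o(f)\ge k-2$. This bound is known, and we recall its proof.

The unstable Adams spectral sequence of $S^r$ has $E_1$-term $\Lambda(r)$, the span of the admissible monomials of the lambda algebra with first index less than $r$. It maps to the stable spectral sequence by inclusion [17, Section 3.3]. Suppose that $\eta_j$ comes from $S^r$ with $r\le k-3$. In stem $k$, $\Lambda(r)$ has nothing in filtration less than $2$. So $h_1h_j$ must have a representative in $\Lambda(r)$.

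The only nonzero boundary in that bidegree is
$$d\lambda_{k+1}=\sum_{i\ge1}\binom{k+1-i}{i}\lambda_{k+1-i}\lambda_{i-1}.$$
The representatives of $h_1h_j$ are therefore $\lambda_{k-1}\lambda_1$ and $\lambda_{k-1}\lambda_1+d\lambda_{k+1}$. The second contains $\lambda_{k-3}\lambda_3$, since $\binom{k-3}{4}$ is odd. Neither lies in $\Lambda(r)$, which is a contradiction. $\square$

**Proposition 8.** *For every additive $F:\mathbb R^4\to\mathbb R^3$ there is $x\in S^3$ with $\langle F(x),H_1(x)\rangle\le0$. In particular $|F(x)-H_1(x)|\ge1$, and if $F(x)\ne0$ the angular error at $x$ is at least $\pi/2$.*

*Proof.* Write $z_1=x_1+ix_2$ and $z_2=x_3+ix_4$. At the four points $x^{\epsilon,\epsilon'}=(\epsilon,0,\epsilon',0)/\sqrt2$ with $\epsilon,\epsilon'\in\{\pm1\}$, we have $H_1=(\epsilon\epsilon',0,0)$. The four inner products sum to $\sum_{\epsilon,\epsilon'}\epsilon\epsilon'F_1(x^{\epsilon,\epsilon'})$, which is zero because $F_1$ is additive. So at least one of them is nonpositive. $\square$
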